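# The Price of Polynomial Time in PAC-Bayesian Domain Adaptation with Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the PAC-Bayesian domain adaptation bound of Germain et al. (2015) can be minimized in polynomial time. Consider $m$ source and $m$ target examples, a source sample separable with margin $K_0^{-1/2}$, and the posteriors over linear classifiers within Kullback-Leibler divergence $K$ of the Gaussian prior. On the one hand, a semidefinite program matches all these posteriors, Gaussian or not, up to $O((K_0K\ln m/m)^{1/4})$. On the other hand, when $K\ge K_0$ and $K_0K$ exceeds $m$ by a power of $m$, it is NP-hard to tell whether the best bound is close to $0$ or to $1/4$, the value obtained without adapting. Both the threshold and the gap are optimal. For classifiers with an intercept, the best polynomial-time guarantee is $(K_0/m)^{1/4}$ up to a factor $m^{o(1)}$, even when the minimum is about $(K_0/m)^{1/2}$. It is attained without reading the target sample.

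## 1 Introduction

Recognizing a good answer is often easier than finding one. A finished crossword can be checked in minutes, although filling it may take hours. Machine learning meets this difficulty whenever a generalization bound is used as a training objective: the bound recognizes a good classifier, but an algorithm still has to find it.

In *domain adaptation*, a model trained on labeled source data, such as the records of one hospital, must work on target data for which no label is available. Classical analyses add to the source risk a worst-case divergence between the two domains (Ben-David et al., 2010). Germain et al. (2015) use instead the *domain disagreement*, an average under a posterior distribution over classifiers. They argue that it is easier to optimize jointly with the source risk, and they do so by gradient descent in an algorithm called PBDA. Its objective is non-convex. We know of no earlier approximation guarantee or hardness result for this objective or for the bound behind it.

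Our contribution is a set of matching upper and lower bounds for this optimization problem. They concern separable source samples, on which supervised learning is easy. With $K_0=m^\alpha$, $K=m^\beta$ and $0<\alpha\le\beta<1$, they read as follows.

| Setting | Achievable in polynomial time | NP-hard |
|---|---|---|
| $\alpha+\beta<1$ | the optimum, up to $o(1)$ | |
| $\alpha+\beta>1$ | $\frac14+o(1)$ | reaching $\frac14-\varepsilon$ when the optimum is at most $\varepsilon$ |
| with an intercept | $m^{-(1-\alpha)/4+o(1)}$ | reaching $m^{-(1-\alpha)/4-\varepsilon}$ when the optimum is at most $m^{-(1-\alpha)/2+\varepsilon}$ |

When $K_0=K$, a good posterior yields a small bound once $m\gg K$, but efficient algorithms need $m$ of order about $K^2$ in the worst case. The lower bounds apply to all posteriors, so a richer family than the Gaussians cannot avoid them.

Section 2 recalls the bound and the closest earlier work. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 treats the intercept. We discuss the scope of the results in Section 6 and conclude in Section 7.

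## 2 Related Works

### 2.1 Notations and Setting

We are given a source sample $S=\{(\mathbf x_i^s,y_i)\}_{i=1}^m$ with $y_i=\pm1$, and a target sample $T=\{\mathbf x_i^t\}_{i=1}^m$. The examples are nonzero rational vectors of $\mathbb R^d$, and $m\ge4$. We write $\mathbf z_i=y_i\mathbf x_i^s/\|\mathbf x_i^s\|$ and $\mathbf t_i=\mathbf x_i^t/\|\mathbf x_i^t\|$. The symbol $\mathbf E_i$ is the average over $i$, and the $\mathbf e_j$ are standard basis vectors.

The prior over weight vectors is $\pi=\mathcal N(0,I)$. A *posterior* is any distribution $\rho$ with $\mathrm{KL}(\rho):=\mathrm{KL}(\rho\|\pi)<\infty$. Its vote is $f_\rho(\mathbf x)=\mathbf E_{\mathbf w\sim\rho}\operatorname{sgn}(\mathbf w\cdot\mathbf x)$. The source Gibbs risk, the source joint error and the two disagreements are

$$R_S=\mathbf E_i\frac{1-f_\rho(\mathbf z_i)}2,\qquad e_S=\mathbf E_i\Big(\frac{1-f_\rho(\mathbf z_i)}2\Big)^2,$$

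$$d_S=\mathbf E_i\frac{1-f_\rho(\mathbf z_i)^2}2,\qquad d_T=\mathbf E_i\frac{1-f_\rho(\mathbf t_i)^2}2 .$$

The domain disagreement is $\mathrm{dis}_\rho=|d_T-d_S|\le\frac12$. Since $R_S=e_S+\frac12d_S$,

$$e_S+\tfrac12d_T\ \le\ R_S+\tfrac12\mathrm{dis}_\rho\ \le\ 2R_S+\tfrac12d_T. \tag{1}$$

### 2.2 The PAC-Bayesian Domain Adaptation Bound

**Theorem 1** (Germain et al., 2015, Theorem 11). *Let $c,\omega>0$, $c'=\frac c{1-e^{-c}}$ and $\omega'=\frac{2\omega}{1-e^{-2\omega}}$. With probability at least $1-\delta$ over i.i.d. samples, the target Gibbs risk of every $\rho$ is at most*

$$c'R_S+\frac{\omega'}2\mathrm{dis}_\rho+\Big(\frac{c'}c+\frac{\omega'}\omega\Big)\frac{\mathrm{KL}(\rho)+\ln\frac3\delta}m+\frac{\omega'-1}2+\lambda_\rho,$$

*where $\lambda_\rho$ is the absolute difference between the expected joint errors on the two domains.*

The term $\lambda_\rho$ requires target labels and is left out during learning. We summarize the remaining terms by

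$$B(\rho)=R_S+\tfrac12\mathrm{dis}_\rho+\sqrt{\frac{\mathrm{KL}(\rho)}{2m}}.$$

Because $c'\ge1$ and $\omega'\ge1+\omega$, those terms sum to at least $B(\rho)$ for all $c$ and $\omega$. Conversely, fix $\delta$ and $1\le K\le m$. With $c=\omega=\sqrt{K/m}$, they sum to at most $B(\rho)+O(\sqrt{K/m})$ whenever $\mathrm{KL}(\rho)\le K$. We therefore call $B$ *the bound*.

PBDA uses the Gaussian posteriors $\rho_{\mathbf w}=\mathcal N(\mathbf w,I)$, for which $\mathrm{KL}(\rho_{\mathbf w})=\frac12\|\mathbf w\|^2$. Let $\Phi$ be the standard normal upper tail. The error on $\mathbf z_i$ is $\Phi(\mathbf w\cdot\mathbf z_i)$, and the disagreement on $\mathbf t_i$ is $\Phi_{\rm dis}(\mathbf w\cdot\mathbf t_i)$, where $\Phi_{\rm dis}(a)=2\Phi(a)\Phi(-a)$. Both $\Phi(|a|)$ and $\Phi_{\rm dis}(a)$ are at most $e^{-a^2/2}$.

With the convex loss $\Phi_{\rm cvx}(a)=\max\{\Phi(a),\frac12-\frac a{\sqrt{2\pi}}\}$ and hyperparameters $A,C>0$, PBDA minimizes

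$$G(\mathbf w)=C\sum_{i=1}^m\Phi_{\rm cvx}(\mathbf w\cdot\mathbf z_i)+Am\,\mathrm{dis}_{\rho_{\mathbf w}}+\tfrac12\|\mathbf w\|^2 .$$

Germain et al. recommend starting from the minimizer of the convex problem obtained by deleting the middle term. This starting point has objective at most $\min G+Am/2$.

### 2.3 Complexity of Related Problems

The closest work is that of Karnin et al. (2012), who seek a hyperplane far from all points of an unlabeled sample. They rule out an approximation scheme. They also show, by Gaussian rounding, that a fraction $\varepsilon$ of the best margin can be obtained on all but a fraction $O(\varepsilon)$ of the points. Semidefinite relaxations of such problems go back to Xu et al. (2004). Our rounding follows this line. What is new is the comparison with arbitrary posteriors and the interaction with the source sample, which produces the product $K_0K$.

Learning halfspaces from non-separable samples is hard to approximate (Guruswami and Raghavendra, 2009), but our source samples are separable. Our main reduction builds on the subspace encoding of Smooth Label Cover due to Guruswami et al. (2016), in the form used by Briët et al. (2017).

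## 3 Minimizing the Bound in Polynomial Time

**Definition 1.** The sample $S$ is *$K_0$-separable* if some $\mathbf w_S$ with $\|\mathbf w_S\|^2\le K_0$ satisfies $\mathbf w_S\cdot\mathbf z_i\ge1$ for all $i$.

By (1), the source-only vector $\mathbf w=\sqrt{2\ln m}\,\mathbf w_S$ gives

$$B(\rho_{\mathbf w})\le\tfrac14+O\Big(\sqrt{K_0\ln m/m}\Big). \tag{2}$$

This is the value that an adaptation algorithm has to beat.

### 3.1 A Relaxation of the Target Disagreement

**Lemma 1.** *For every posterior $\rho$, there is a matrix $M\succeq0$ with $\operatorname{tr}M\le2\,\mathrm{KL}(\rho)$ and $\mathbf t_i^\top M\mathbf t_i\ge f_\rho(\mathbf t_i)^2$ for all $i$.*

*Proof.* By the minimax theorem, it suffices to show that every probability vector $(v_i)$ satisfies

$$\sum_iv_if_\rho(\mathbf t_i)^2\le2\,\mathrm{KL}(\rho)\,\Big\|\sum_iv_i\mathbf t_i\mathbf t_i^\top\Big\|_{\rm op}.$$

Let $\rho_i$ be the law of $\mathbf w\cdot\mathbf t_i$ under $\rho$. Pinsker's inequality gives $f_\rho(\mathbf t_i)^2\le2\,\mathrm{KL}(\rho_i\|\mathcal N(0,1))$. Now apply Lemma 4 of Appendix A, with the weights $v_i$ divided by the operator norm. ∎

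### 3.2 The Algorithm and Its Guarantee

Given $K_0$ and $K\ge1$, let $L=(m/(K_0K\ln m))^{1/4}$. If $L<1$, return $\mathbf w=0$. Otherwise:

1. Compute a hard-margin separator $\mathbf w_S$ with $\|\mathbf w_S\|^2\le2K_0$ and $\mathbf w_S\cdot\mathbf z_i\ge1$ for all $i$.
2. Maximize $\mathbf E_i\min\{1,\mathbf t_i^\top M\mathbf t_i\}$, up to an error $1/m$, over $M\succeq0$ with $\operatorname{tr}M\le2K$.
3. Draw $\mathbf g\sim\mathcal N(0,M)$ and return $\mathbf w=L\big(\sqrt{6K\ln m}\;\mathbf w_S+\mathbf g\big)$.

Each step takes polynomial time. Finite precision is harmless, since $\mathbf w\mapsto B(\rho_{\mathbf w})$ is $O(1)$-Lipschitz.

**Theorem 2.** *If $S$ is $K_0$-separable, the output satisfies*

$$\mathbf E\,B(\rho_{\mathbf w})\ \le\ \inf_{\mathrm{KL}(\rho)\le K}\tfrac12d_T(\rho)+5\Big(\frac{K_0K\ln m}m\Big)^{1/4}.$$

*By (1), the infimum is at most $\inf_{\mathrm{KL}(\rho)\le K}B(\rho)$.*

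*Proof.* Since $B(\rho_0)=\frac12$, we may assume $L\ge1$.

Over the draws of both $\mathbf g$ and the Gibbs classifier, the score on $\mathbf z_i$ is Gaussian. Its mean is at least $L\sqrt{6K\ln m}$ and its variance is at most $1+2L^2K\le3L^2K$. Hence $\mathbf E R_S\le1/m$. Also,

$$\mathbf E\,\mathrm{KL}(\rho_{\mathbf w})\le7L^2K_0K\ln m=7m/L^2,$$

so the square-root term of $B$ has expectation at most $2/L$.

Let $\sigma_i^2=\mathbf t_i^\top M\mathbf t_i$. The value $\Phi_{\rm dis}(a)$ is the probability that $a$ lies between two independent standard normals, so $\int\Phi_{\rm dis}=2/\sqrt\pi$. If $\sigma_i>0$, the density of $\mathbf w\cdot\mathbf t_i$ is at most $1/(\sqrt{2\pi}L\sigma_i)$. Therefore

$$\mathbf E\,\Phi_{\rm dis}(\mathbf w\cdot\mathbf t_i)\le\frac12\min\Big\{1,\frac1{L\sigma_i}\Big\}\le\frac{(1-\sigma_i^2)_+}2+\frac1{2L}.$$

The last inequality is immediate for $\sigma_i\le1/L$ and for $\sigma_i\ge1$. In between, it follows from the convexity of $\sigma\mapsto\sigma^2+1/(L\sigma)$.

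For any $\rho$ with $\mathrm{KL}(\rho)\le K$, Lemma 1 and Step 2 give $\mathbf E_i(1-\sigma_i^2)_+\le2d_T(\rho)+1/m$. By (1),

$$\mathbf E\,B(\rho_{\mathbf w})\le\frac2m+\frac{d_T(\rho)}2+\frac1{4m}+\frac1{4L}+\frac2L\le\frac{d_T(\rho)}2+\frac5L.\qquad∎$$

The algorithm enlarges the source separator until it withstands the perturbation $\mathbf g$. This is why the two complexities multiply. We show next that the product is unavoidable.

## 4 Lower Bounds for PAC-Bayesian Domain Adaptation

### 4.1 A Hard Problem on Pairs of Vectors

We hide a direction that acts on all the target examples and on very few source examples. When it is absent, every direction that acts on the target also disturbs the source.

**Lemma 2.** *Let $1/p\ge2$ be a fixed integer. Consider lists of $N$ pairs $(\mathbf a_i,\mathbf b_i)$ of rational vectors in $\mathbb R^n$, of norm at most $\sqrt n$, with an involution $i\mapsto i'$ such that $(\mathbf a_{i'},\mathbf b_{i'})=(-\mathbf a_i,\mathbf b_i)$. It is NP-hard to distinguish the following cases.*

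- ***Yes:*** *Some $\mathbf u^*$ with $\|\mathbf u^*\|\le\sqrt n$ has $|\mathbf b_i\cdot\mathbf u^*|=1$ and $|\mathbf a_i\cdot\mathbf u^*|\in\{0,1\}$ for all $i$, with $\mathbf E_i|\mathbf a_i\cdot\mathbf u^*|=p$.*
- ***No:*** *Every $\mathbf u$ has $|\mathbf a_i\cdot\mathbf u|\ge p^{3/4}|\mathbf b_i\cdot\mathbf u|$ for all but a fraction $5p^{1/8}$ of the indices.*

*Proof.* See Appendix B. ∎

### 4.2 From Pairs of Vectors to Samples

Let $m$ be a multiple of $N$, and repeat the list to length $m$. For rationals $\gamma,\eta\in(0,1]$, define examples in $\mathbb R\times\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ by

$$\mathbf x_i^s=(\gamma,\ \mathbf a_i/n,\ \mathbf e_i,\ 0),\quad y_i=+1,\qquad\mathbf x_i^t=(0,\ \eta\,\mathbf b_i/n,\ 0,\ \mathbf e_i).$$

Negating half of the source examples and their labels would balance the classes without changing anything below. All norms lie in $[1,2]$, and the vector $(2/\gamma,0,0,0)$ shows that $S$ is $4\gamma^{-2}$-separable.

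**Lemma 3.** *Let $0<\theta\le\frac12$, $H=\sqrt{2\ln(1/\theta)}$ and $p\le\theta^8$. Suppose that*

$$\eta^2(2\gamma^2m+5)\le p^{3/2}\theta^3. \tag{3}$$

*In the Yes case, some Gaussian posterior $\rho_{\mathbf w}$ satisfies*

$$R_S\le2\theta,\quad d_T\le\theta,\quad\mathbf E_i\Phi_{\rm cvx}(\mathbf w\cdot\mathbf z_i)\le\theta+\frac{2pH}\eta,\quad\mathrm{KL}(\rho_{\mathbf w})\le2H^2\Big(\frac1{\gamma^2}+\frac{n^3}{\eta^2}\Big).$$

*In the No case, every posterior satisfies $B(\rho)\ge\frac14-4\theta$.*

*Proof.* In the Yes case, take $\mathbf w=(2H/\gamma,\ 2Hn\mathbf u^*/\eta,\ 0,\ 0)$. Then $|\mathbf w\cdot\mathbf t_i|\ge H$ for every $i$. Likewise $\mathbf w\cdot\mathbf z_i\ge H$, unless $\mathbf a_i\cdot\mathbf u^*=-1$. This exception concerns at most a fraction $p$ of the indices. On them, the margin lies in $[-2H/\eta,0]$ and the convex loss is at most $2H/\eta$. The four inequalities follow.

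In the No case, we may assume $\mathrm{KL}(\rho)\le m/8$, since otherwise $B(\rho)\ge\frac14$. Write a draw from $\rho$ as $(w_0,\mathbf u,\mathbf g',\mathbf g)$. Let $F_i$ be the event $\eta|\mathbf b_i\cdot\mathbf u|/n>\theta$, and let $q_i=\rho(F_i)$. We show that whatever these events save on the target is paid back on the source.

*Source.* The score on $\mathbf x_i^s$ is $\nu_i+\mathbf a_i\cdot\mathbf u/n$, where $\nu_i=\gamma w_0+g_i'$. Lemma 5(a) gives $\mathbf E_\rho w_0^2\le m$ and $\mathbf E_\rho\|\mathbf g'\|^2\le\frac52m$. Thus $\mathbf E_i\mathbf E_\rho\nu_i^2\le2\gamma^2m+5$. With $\Lambda=p^{3/4}\theta/\eta$, condition (3) and Markov's inequality yield $\mathbf E_i\,\rho(|\nu_i|\ge\Lambda)\le\theta$.

Call a draw *exceptional for $i$* if $|\nu_i|\ge\Lambda$, or $|\nu_{i'}|\ge\Lambda$, or $|\mathbf a_i\cdot\mathbf u|<p^{3/4}|\mathbf b_i\cdot\mathbf u|$. Its probability $\chi_i$ satisfies $\mathbf E_i\chi_i\le2\theta+5p^{1/8}\le7\theta$.

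A non-exceptional draw in $F_i$ has $|\mathbf a_i\cdot\mathbf u|/n>\Lambda$, so it misclassifies one of the source examples $i$ and $i'$. Their error probabilities therefore satisfy $r_i+r_{i'}\ge q_i-\chi_i$. By convexity,

$$e_S=\mathbf E_i\frac{r_i^2+r_{i'}^2}2\ge\frac14\mathbf E_i(q_i-\chi_i)_+^2\ge\frac14\mathbf E_iq_i^2-\frac72\theta. \tag{4}$$

*Target.* Condition on $(w_0,\mathbf u,\mathbf g')$. Outside $F_i$, the score on $\mathbf x_i^t$ is $g_i$ plus a constant of size at most $\theta$. If $g_i$ were standard normal, the mean sign of this score would be at most $\theta$ in absolute value. With $\kappa_i$ as in Lemma 5(b), the inequalities of Pinsker and Jensen give

$$|f_\rho(\mathbf t_i)|\le q_i+\theta+\sqrt{2\kappa_i}.$$

Both $|f_\rho(\mathbf t_i)|$ and $q_i$ are at most $1$, so $f_\rho(\mathbf t_i)^2\le q_i^2+2\theta+2\sqrt{2\kappa_i}$. Averaging over $i$ and using $\sum_i\kappa_i\le\mathrm{KL}(\rho)$, we obtain

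$$\frac12d_T\ge\frac14-\frac14\mathbf E_iq_i^2-\frac\theta2-\sqrt{\frac{\mathrm{KL}(\rho)}{2m}}. \tag{5}$$

Adding (4) and (5) cancels the terms in $q_i^2$, and (1) concludes the proof. ∎

### 4.3 Hardness of Minimizing the Bound

We can now state our main lower bound.

**Theorem 3.** *Fix rationals $0<\alpha\le\beta<1$ with $\alpha+\beta>1$, and $0<\varepsilon<\frac18$. Among pairs $(S,T)$ where $S$ is $m^\alpha$-separable, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *Some Gaussian posterior has $\mathrm{KL}(\rho_{\mathbf w})\le m^\beta$ and $B(\rho_{\mathbf w})\le\varepsilon$.*
- ***No:*** *Every posterior has $B(\rho)\ge\frac14-\varepsilon$.*

*Proof.* Take $\theta=\varepsilon/5$ and fix $p\le\theta^8$. Choose rationals $\gamma$ and $\eta$ between one and two times $2Hm^{-\alpha/2}$ and $2Hn^{3/2}m^{-\beta/2}$, respectively. The left side of (3) is then $O(n^3m^{1-\alpha-\beta})$. Hence (3) holds, and $\gamma,\eta\le1$, for a multiple $m$ of $N$ that is polynomial in $n$ and $N$.

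The source is $m^\alpha$-separable. In the Yes case, Lemma 3 gives $\mathrm{KL}(\rho_{\mathbf w})\le\frac12(m^\alpha+m^\beta)\le m^\beta$. By (1), $B(\rho_{\mathbf w})\le\frac92\theta+m^{(\beta-1)/2}\le\varepsilon$ for large $m$. The No case is that of Lemma 3. ∎

Theorem 3 is tight in two ways, unless $\mathrm{NP}=\mathrm{RP}$. By Theorem 2, it fails when $\alpha+\beta<1$. By (2), the constant $\frac14$ cannot be increased.

Above the threshold, no polynomial-time learner can guarantee a constant improvement on the source-only value, even when a nearly perfect posterior exists. This applies to any representation of posteriors from which $B$ can be estimated efficiently.

### 4.4 Hardness of the PBDA Objective

One could suspect that the difficulty comes from the non-convex source loss, which PBDA replaces by $\Phi_{\rm cvx}$. In fact, the disagreement term suffices.

**Theorem 4.** *Fix rationals $0<A<1$ and $C\ge2A$, and $0<\varepsilon<A(1-A)/4$. It is NP-hard to distinguish*

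$$\min G\le\varepsilon m\qquad\text{from}\qquad\min G\ge(1-A)\frac{Am}2-\varepsilon m .$$

*Proof.* Let $\theta=\varepsilon/(2C+8)$. We will take $\gamma$ with $H^2/\theta\le\gamma^2m\le4H^2/\theta$. Condition (3) then holds for $\eta=c_\theta p^{3/4}$, where the rational $c_\theta\in(0,1]$ depends only on $\theta$. Choose $p\le\theta^8$, the inverse of a fourth power, so small that $2pH/\eta=2Hp^{1/4}/c_\theta\le\theta$. Finally, take $m$ polynomially large, so that $\gamma\le1$ and $2H^2n^3/\eta^2\le\theta m$.

In the Yes case, the vector of Lemma 3 has mean convex loss at most $2\theta$, domain disagreement at most $d_T+2R_S\le5\theta$, and divergence at most $3\theta m$. Thus $G\le(2C+5A+3)\theta m\le\varepsilon m$.

In the No case, we use $\Phi_{\rm cvx}\ge\Phi$ and $C\ge2A$. For every $\mathbf w$,

$$G(\mathbf w)\ge2Am\,B(\rho_{\mathbf w})-A\sqrt{2m\,\mathrm{KL}(\rho_{\mathbf w})}+\mathrm{KL}(\rho_{\mathbf w})\ge\frac{Am}2-8A\theta m-\frac{A^2m}2.\qquad∎$$

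Hence $G$ admits no constant-factor approximation. Recall also that the starting point of PBDA is already within $Am/2$ of the optimum. For $A=0.01$, the smallest value in the grid of Germain et al., it is NP-hard to improve this additive guarantee by more than one percent.

## 5 Generalization to Classifiers with an Intercept

We say that the samples *have an intercept* if every example has last coordinate $1$ and norm at most $2$. In this case, Step 2 of the algorithm can be skipped.

**Corollary 1.** *If the samples have an intercept and $S$ is $K_0$-separable, a polynomial-time algorithm that never reads $T$ achieves $\mathbf E\,B(\rho_{\mathbf w})\le6(K_0\ln m/m)^{1/4}$.*

*Proof.* Take $K=2$ and $M=4\mathbf e_d\mathbf e_d^\top$ in the proof of Theorem 2. Then $\sigma_i\ge1$ for all $i$. ∎

This is the familiar device of shifting a threshold at random. Its guarantee is only the square root of the rate $\sqrt{K_0/m}$ suggested by Theorem 1. Nevertheless, its exponent cannot be improved in polynomial time, even by reading $T$.

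**Theorem 5.** *Fix a rational $\alpha\in(0,1)$ and $0<\varepsilon<(1-\alpha)/8$. Among pairs $(S,T)$ with an intercept where $S$ is $m^\alpha$-separable, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *Some Gaussian posterior has $B(\rho_{\mathbf w})\le m^{-(1-\alpha)/2+\varepsilon}$.*
- ***No:*** *Every posterior has $B(\rho)>m^{-(1-\alpha)/4-\varepsilon}$.*

*Proof.* See Appendix C. ∎

Both values tend to zero, but the gap between them can decide whether adaptation succeeds.

**Corollary 2.** *There is a family of Yes instances of Theorem 5, each with hidden labels on $T$, such that:*

1. *Every posterior with $B(\rho)\le m^{-(1-\alpha)/4-\varepsilon}$ has Gibbs error at most $6m^{-\varepsilon/2}$ on $T$.*
2. *For any constant $\tau>0$, no randomized polynomial-time learner labels $T$ with expected error at most $\frac12-\tau$ throughout the family, unless $\mathrm{NP}=\mathrm{RP}$.*

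*Proof.* See Appendix D. ∎

On these tasks, exact minimization of the bound adapts almost perfectly. Efficient learners, whether they are linear or not, have no uniform advantage over guessing.

## 6 Discussions

### 6.1 What a Small Bound Certifies

Theorem 2 controls the observable part of Theorem 1 and says nothing about $\lambda_\rho$. Corollary 1 shows why this matters. With an intercept, a value near $(K_0/m)^{1/4}$ is available for *every* target sample, so it is no evidence of successful adaptation. On the tasks of Corollary 2, the bound does identify the target labels as soon as it falls below that value by a power of $m$. This is also where reaching it becomes NP-hard.

### 6.2 Comparison with the Observations on PBDA

Our hard instances are worst-case and high-dimensional, so they do not contradict the good empirical behavior reported by Germain et al. (2015). They show that this behavior must rely on properties of the data. Averaging the divergence, relaxing the source loss and assuming a source margin are not enough to explain it.

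## 7 Conclusion and Future Work

We have located the computational threshold for the PAC-Bayesian domain adaptation bound at $K_0K\approx m$. Below it, a semidefinite program competes with all posteriors of divergence at most $K$. Above it, the source-only value $\frac14$ is the best efficient guarantee. With an intercept, the optimal efficient exponent is $\frac14$.

Two questions remain. Firstly, the good classifier in Theorem 3 errs on a small constant fraction of the source sample, and we do not know the threshold when it is required to make no error. Secondly, it would be useful to find conditions on the two domains under which an efficient learner also controls $\lambda_\rho$.

## Appendix A. Some Tools

**Lemma 4** (Entropic Brascamp-Lieb inequality; see Carlen and Cordero-Erausquin, 2009). *Let the $\mathbf t_i$ be unit vectors and let $c_i\ge0$ satisfy $\sum_ic_i\mathbf t_i\mathbf t_i^\top\preceq I$. If $\rho_i$ is the law of $\mathbf w\cdot\mathbf t_i$ under $\rho$, then*

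$$\sum_ic_i\,\mathrm{KL}(\rho_i\|\mathcal N(0,1))\le\mathrm{KL}(\rho).$$

The usual statement assumes $\sum_ic_i\mathbf t_i\mathbf t_i^\top=I$. Adding a spectral decomposition of the remainder gives the form above.

**Lemma 5.** *Write a draw from $\rho$ as $(\mathbf w',\mathbf g)$, where $\mathbf g$ consists of $j$ coordinates.*

*(a) We have $\mathbf E_\rho\|\mathbf g\|^2\le4\,\mathrm{KL}(\rho)+2j$.*

*(b) The numbers $\kappa_i=\mathbf E_{\mathbf w'}\mathrm{KL}\big(\rho(g_i\mid\mathbf w')\,\|\,\mathcal N(0,1)\big)$ satisfy $\sum_i\kappa_i\le\mathrm{KL}(\rho)$.*

*Proof.* Part (a) follows from the change of measure inequality and $\mathbf E_\pi e^{\|\mathbf g\|^2/4}=2^{j/2}$. Part (b) follows from the chain rule and the superadditivity of the divergence from a product measure. ∎

**Lemma 6** (Berry-Esseen). *If independent centered variables $X_j$ have total variance $\sigma^2>0$, the distribution function of $\sum_jX_j/\sigma$ is uniformly within $\sum_j\mathbf E|X_j|^3/\sigma^3$ of the standard normal one.*

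An instance of *Smooth Label Cover* is a regular graph $(V,E)$ with a map $\psi_{e,v}:[k]\to[k']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $V\to[k]$ satisfies an edge if its two labels have the same image.

**Theorem 6** (Guruswami et al., 2016; see also Briët et al., 2017). *For every $\zeta>0$ there is an integer $\ell$ such that, for every $\mu>0$, there are integers $k,k'$ with the following property. It is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\zeta$ of them, even if:*

1. *Every preimage $\psi_{e,v}^{-1}(j)$ has at most $\ell$ elements.*
2. *For each $v$, any two distinct labels have the same image under $\psi_{e,v}$ for at most a fraction $\mu$ of the edges $e$ at $v$.*
3. *Every set of $x|V|$ vertices spans at least $\frac12x^2|E|$ edges.*

## Appendix B. Proof of Lemma 2

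The subspace and the list decoding below follow the two papers cited in Theorem 6. We make the decoding independent of scale, and we pair a sparse test with a dense one.

Apply Theorem 6 with $\zeta=p^6/100$ and $\mu=p^6/(1024\ell^4)$. Let $n=k|V|$, and write vectors of $\mathbb R^n$ as $\mathbf u=(\mathbf u_v)_{v\in V}$. Let $U$ be the subspace defined by

$$\sum_{j\in\psi_{e,v}^{-1}(h)}\mathbf u_v(j)=\sum_{j\in\psi_{e,v'}^{-1}(h)}\mathbf u_{v'}(j)\qquad\text{for all }e=\{v,v'\}\in E,\ h\in[k']. \tag{6}$$

Draw a uniform vertex $v$ and two independent vectors supported on its block:

- The first has independent entries, equal to $+1$ and to $-1$ with probability $p/2$ each, and to $0$ otherwise.
- The second has independent uniform signs.

Let $\mathbf a$ and $\mathbf b$ be their orthogonal projections on $U$. This distribution is uniform on a list of $N=|V|(4/p)^k$ rational pairs, computable in polynomial time. The list has the required norms and symmetry.

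**Yes case.** Let $\mathbf u^*_v$ be the basis vector of the label of $v$ in a satisfying labeling. Then $\mathbf u^*\in U$, and each inner product with $\mathbf u^*$ reads one entry of the unprojected vector. The stated properties follow.

**No case.** Since $\mathbf a,\mathbf b\in U$, we may assume $\mathbf u\in U$. Call $v$ *peaked* if $\mathbf u_v\ne0$ and $\|\mathbf u_v\|_\infty\ge p\|\mathbf u_v\|$. We claim that fewer than $p|V|$ vertices are peaked.

Suppose otherwise. For each peaked $v$, let

$$J_v=\Big\{j:|\mathbf u_v(j)|\ge\frac{p\|\mathbf u_v\|}{4\ell}\Big\},\qquad|J_v|\le\frac{16\ell^2}{p^2}.$$

By regularity and property 2, at most a fraction $\mu(16\ell^2/p^2)^2=p^2/4$ of the edges $e$ have a peaked endpoint $v$ where $\psi_{e,v}$ is not injective on $J_v$. By property 3, at least a fraction $p^2/4$ of the edges therefore have two peaked endpoints, with injectivity at both.

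Take such an edge $e=\{v,v'\}$, with $\|\mathbf u_v\|\ge\|\mathbf u_{v'}\|$. Let $j$ index an entry of $\mathbf u_v$ of largest absolute value, and let $h=\psi_{e,v}(j)$. The other terms on the left of (6) lie outside $J_v$, so they contribute at most $p\|\mathbf u_v\|/4$ in absolute value. Both sides of (6) thus have absolute value at least $\frac34p\|\mathbf u_{v'}\|$.

On the right, at most one index lies in $J_{v'}$, and those outside it contribute at most $p\|\mathbf u_{v'}\|/4$. Hence some $j'\in\psi_{e,v'}^{-1}(h)$ has $|\mathbf u_{v'}(j')|\ge p\|\mathbf u_{v'}\|/2$.

Now label each peaked vertex $v$ independently and uniformly from $\{j:|\mathbf u_v(j)|\ge p\|\mathbf u_v\|/2\}$. These sets have at most $4/p^2$ elements. The expected fraction of satisfied edges is at least $(p^2/4)^3>\zeta$. This contradiction proves the claim.

If $\mathbf u_v=0$, both inner products vanish and the required inequality holds. At any other vertex that is not peaked, $\mathbf a\cdot\mathbf u$ has variance $p\|\mathbf u_v\|^2$, and the error in Lemma 6 is at most $\sqrt p$. Together with Chebyshev's inequality, this gives

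$$\Pr\big(|\mathbf a\cdot\mathbf u|\le p^{5/8}\|\mathbf u_v\|\big)\le p^{1/8}+2\sqrt p,\qquad\Pr\big(|\mathbf b\cdot\mathbf u|\ge p^{-1/8}\|\mathbf u_v\|\big)\le p^{1/4}.$$

Outside these two events, $|\mathbf a\cdot\mathbf u|\ge p^{3/4}|\mathbf b\cdot\mathbf u|$. The total failure probability is at most $p+p^{1/8}+2\sqrt p+p^{1/4}\le5p^{1/8}$. ∎

## Appendix C. Proof of Theorem 5

**Segments.** We reduce from 3-SAT. Given a formula with $n$ variables, work in $\mathbb R^{n+1}$ with basis $\mathbf e_0,\dots,\mathbf e_n$, and represent the two literals of variable $j$ by $\pm\mathbf e_j$. Form a list of $N$ segments, with repetitions allowed, consisting of:

- $[\mathbf e_j-9\mathbf e_0,\ \mathbf e_j+9\mathbf e_0]$ for each variable $j$;
- $[\mathbf e_0,\ \mathbf l_1+\mathbf l_2+\mathbf l_3+20\mathbf e_0]$ for each clause with literals $\mathbf l_1,\mathbf l_2,\mathbf l_3$.

They have length at most $20$ and lie in the ball of radius $21$.

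Call an affine function $\varphi(\boldsymbol\xi)=\mathbf v\cdot\boldsymbol\xi+b$ *clean* if $\varphi(\mathbf e_0)>0>\varphi(-\mathbf e_0)$ and $\varphi$ has no zero on any segment. A clean function yields a satisfying assignment, namely the signs of $v_1,\dots,v_n$. Indeed, $|b|<v_0$. The segment of variable $j$ forces $|v_j+b|>9v_0$, so $|v_j|>8v_0$ and $\varphi$ has the sign of $v_j$ there. On a clause segment, $\varphi$ is positive. Three false literals would make its value at the far endpoint less than $(-24+20+1)v_0<0$.

Conversely, a satisfying assignment gives a vector $\mathbf v^*$ with $v_0^*=1$ and $v_j^*=\pm10$. It satisfies $|\mathbf v^*\cdot\boldsymbol\xi|\ge1$ on all segments.

**Samples.** Let $m$ be a multiple of $2N$ that is a sufficiently large polynomial in $N$. Choose a rational $\gamma\in[2m^{-\alpha/2},4m^{-\alpha/2}]$. Place $m/N$ equally spaced points on each segment, endpoints included. Call them $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$. The spacing is at most $40N/m$.

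In $\mathbb R^{n+1}\times\mathbb R^m\times\mathbb R$, let $\mathbf x_i^t=(\gamma\boldsymbol\xi_i,\mathbf e_i,1)$. The source consists of $m/2$ copies of $(\gamma\mathbf e_0,0,1)$ labeled $+1$ and $m/2$ copies of $(-\gamma\mathbf e_0,0,1)$ labeled $-1$. These samples have an intercept, and $(2\mathbf e_0/\gamma,0,0)$ shows that $S$ is $m^\alpha$-separable.

**Satisfiable formulas.** Take $\mathbf w=(2\sqrt{2\ln m}\,\mathbf v^*/\gamma,0,0)$. Then $R_S\le1/m$, $d_T\le1/m$ and $\mathrm{KL}(\rho_{\mathbf w})=O(nm^\alpha\ln m)$. Hence $B(\rho_{\mathbf w})\le m^{-(1-\alpha)/2+\varepsilon}$.

**A small bound reveals an assignment.** Let $Q=m^{(1-\alpha)/4}$ and $B_0=m^{-\varepsilon}/Q$, and suppose $B(\rho)\le B_0$. Write a draw as $(\mathbf u,\mathbf g,b)$, and let $\varphi(\boldsymbol\xi)=\gamma\mathbf u\cdot\boldsymbol\xi+b$. We prove that

$$\rho(\varphi\text{ is not clean})\le m^{-\varepsilon/2}. \tag{7}$$

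By (1), we have $R_S\le B_0$, $d_T\le2B_0$ and $\mathrm{KL}(\rho)\le2mB_0^2$. A draw thus misclassifies a source example with probability at most $2B_0$. Lemma 5(a) gives $\mathbf E_\rho\|\mathbf u\|^2\le8mB_0^2+2(n+1)\le9mB_0^2$. Therefore $\|\mathbf u\|>\sqrt m/Q$ has probability at most $9m^{-2\varepsilon}$.

It remains to bound the probability of the event $F$ that $\|\mathbf u\|\le\sqrt m/Q$ and $\varphi$ has a zero on some segment. On $F$, the function $\varphi$ is $4Q$-Lipschitz, so its values at consecutive points differ by at most $160NQ/m$. Near the zero, at least $\lfloor m/(160NQ)\rfloor\ge m/(320NQ)$ points satisfy $|\varphi(\boldsymbol\xi_i)|\le1$. With $q_i=\rho(|\varphi(\boldsymbol\xi_i)|\le1)$, this gives

$$\rho(F)\le320NQ\ \mathbf E_iq_i .$$

The score on $\mathbf x_i^t$ is $\varphi(\boldsymbol\xi_i)+g_i$. Condition on $(\mathbf u,b)$ with $|\varphi(\boldsymbol\xi_i)|\le1$. If $g_i$ were standard normal, each sign would have probability at least $\Phi(1)>0.15$. If its conditional divergence from the standard normal is $x$, Pinsker's inequality leaves each sign a probability of at least

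$$0.15-\sqrt{x/2}\ \ge\ 0.1-2.5x.$$

Under $\rho$, each sign therefore has probability at least $0.1q_i-2.5\kappa_i$, with $\kappa_i$ as in Lemma 5(b). Since $2r(1-r)\ge\min\{r,1-r\}$, the disagreement on $\mathbf t_i$ obeys the same lower bound. Consequently,

$$\mathbf E_iq_i\le10d_T+25\,\mathrm{KL}(\rho)/m\le70B_0 .$$

Thus $\rho(F)=O(Nm^{-\varepsilon})$. The three failure probabilities sum to at most $m^{-\varepsilon/2}$ by our choice of $m$, which proves (7). In particular, a clean function exists and the formula is satisfiable. ∎

## Appendix D. Proof of Corollary 2

Use the samples of Appendix C built from formulas with exactly one satisfying assignment. Give $\mathbf x_i^t$ the label $\operatorname{sgn}(\mathbf v^*\cdot\boldsymbol\xi_i)$. By uniqueness, every clean function predicts all these labels correctly.

For the first claim, let $r_i$ be the Gibbs error on $\mathbf x_i^t$. A draw with clean $\varphi$ errs only if $g_i$ has the sign opposite to the label. By (7) and Pinsker's inequality, $r_i\le m^{-\varepsilon/2}+\frac12+\sqrt{\kappa_i/2}$. Since $r_i=\min\{r_i,1-r_i\}+(2r_i-1)_+$,

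$$\mathbf E_ir_i\le d_T+2m^{-\varepsilon/2}+\sqrt{2\,\mathrm{KL}(\rho)/m}\le4B_0+2m^{-\varepsilon/2}\le6m^{-\varepsilon/2}.$$

For the second claim, suppose that a learner has expected error at most $\frac12-\tau$ throughout the family. Repeat the segment of a variable $j$ until its copies form at least a fraction $1-\tau$ of the list. All their points carry the truth value of $j$. The prediction on a random one of them is wrong with probability at most $(\frac12-\tau)/(1-\tau)\le\frac12-\frac\tau2$.

Majority votes over independent runs recover every variable with high probability, and the resulting assignment can be checked. This solves uniquely satisfiable 3-SAT in randomized polynomial time, which implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). ∎
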